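# Demand Side Management with Instantaneous Load Billing Beyond the Monotone Regime: A Weighted Stability Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling game in which $N$ consumers pay the unit price $a_hL^{b_h}+c_h$ in a time slot $h$ with total load $L$. Chen, Li, Louie and Vucetic proved that its Nash equilibrium (NE) is unique, and is reached by three distributed algorithms, when every $b_h<3+4/(N-1)$. Beyond this bound the game need not be monotone. We show that the bound is needed only for a smaller quantity, which we call the effective exponent. It is zero when the offsets $c_h$ are equal and tends to zero as the load grows, so arbitrarily large exponents are admitted. Under the new condition, the NE is globally variationally stable for suitable consumer weights and is the only correlated equilibrium. The original proximal-point, agreement-based and gossip-based algorithms all converge to it. If no slot is empty at the NE, they converge linearly with small constant steps. Finally, we show that the constant 3 in the stability result cannot be increased, and that the NE can be unstable when the condition is dropped.

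## I. Introduction

Instantaneous load billing charges each consumer, slot by slot, at a price that increases with the total load. It rewards consumers who avoid peak hours, and it couples their schedules in an aggregative game. A demand side management program built on this rule needs a predictable outcome that the consumers can reach without disclosing their constraints.

Chen, Li, Louie and Vucetic [1] established both properties for the prices $a_hL^{b_h}+c_h$ under the condition

$$b_h<\beta_N:=3+\frac4{N-1}\quad\text{for all }h. \tag{1}$$

Using an eigenvalue calculation from [2], they showed that (1) makes the game strictly monotone. Their three algorithms then converge by the theory of monotone games [3], [4].

Uniqueness of the pure NE is now known without (1). Extending [5], Jacquot et al. [6] proved it for smooth, convex, strictly increasing prices, and Harks [7] proved it for polymatroid action sets. Equilibria of closely related games can also be computed at any degree by searching over marginal costs [8], [9].

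The guarantees for gradient-type algorithms in this game, however, have continued to rest on monotonicity. The linear rate in [6] assumes a curvature bound that gives strong monotonicity. Harks [10] showed that, if arbitrary convex action sets are allowed, $\beta_N$ is the exact threshold for monotonicity and for the stability of regularized Frank–Wolfe dynamics.

The closest result beyond this threshold is due to Ghosh [11, Table 1]. He proves that continuous-time best-response dynamics converge on parallel links in several cases, including equal offsets with a common exponent of any size. That result concerns best responses to the exact load, whereas the algorithms of [1] take gradient steps and may use estimated loads.

In this paper, we prove convergence of the algorithms of [1] without monotonicity. The contributions are as follows.

**(1)** We weaken (1) to

$$k_h:=b_h\,\frac{c_h-c_{\min}}{p_h(L_h^*)-c_{\min}}<\beta_N\quad\text{whenever }L_h^*>0. \tag{2}$$

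Here $p_h$ is the price, $L_h^*$ is the equilibrium load, and $c_{\min}=\min_hc_h$. We call $k_h$ the *effective exponent*. Under (2), the NE is globally variationally stable for suitable weights and is the unique correlated equilibrium. Player weights go back to Rosen [12], variational stability is studied in [13], and the passage to correlated equilibria follows Ui [14]. Our contribution is the choice of weights, the reciprocals of the equilibrium marginal costs measured from $c_{\min}$, and the global inequality that they satisfy.

**(2)** All three algorithms converge under (2). For the two synchronous algorithms, the steps need not be square summable or monotone.

**(3)** If every slot is used at the NE, all three converge linearly with small constant steps.

**(4)** In the stability result, $\beta_N$ cannot be replaced by any constant above 3. Moreover, with unrestricted offsets and exponents, the NE can be unstable.

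***Notations:*** $\|\cdot\|$ is the Euclidean norm, $[\cdot]_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$, and $\mathbb E_t$ is the expectation given the history before iteration $t$.

Section II gives the model and Section III the main result. Sections IV–VI treat the three algorithms. Section VII presents examples, and Section VIII concludes. The proofs are in the Appendix.

## II. System Model

### A. Energy Consumption Model

We use the model of [1], with $N\ge2$ consumers and $H$ slots. Consumer $n$ selects a profile from the nonempty set

$$\mathcal Q_n=\Big\{\mathbf q_n\in\mathbb R^H:\ \sum_hq_n^h=E_n,\ \ q_n^{h,\min}\le q_n^h\le q_n^{h,\max}\ \ \forall h\Big\},$$

where $q_n^{h,\min}\ge0$. Let $\mathcal Q=\prod_n\mathcal Q_n$ and $\mathbf q_\Sigma=\sum_n\mathbf q_n=(L_1,\dots,L_H)^T$.

### B. Instantaneous Load Billing

The price in slot $h$ and the bill of consumer $n$ are

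$$p_h(L)=a_hL^{b_h}+c_h,\qquad \mathcal B_n(\mathbf q)=\sum_hp_h(L_h)\,q_n^h,$$

with $a_h>0$, $b_h\ge1$ and $c_h\ge0$. The exponents are real and may differ between slots.

## III. Game Formulation and Analysis

### A. Aggregative Game Formulation

In the game $\mathcal G$, each consumer $n$ minimizes $\mathcal B_n$ over $\mathcal Q_n$. The marginal costs are

$$F_n^h(\mathbf q_n,\mathbf q_\Sigma)=p_h(L_h)+q_n^h\,p_h'(L_h).$$

We write $\mathbf F_n(\mathbf q)$ for their vector at the true load. Each bill is continuous, and is convex in the consumer's own profile, so an NE exists [12]. Fix an NE $\mathbf q^*$, with loads $L_h^*$.

A *correlated equilibrium* is a probability law on $\mathcal Q$ under which no consumer can reduce the expected bill by applying a measurable map $\mathcal Q_n\to\mathcal Q_n$ to its own profile.

### B. NE Analysis

The analysis rests on an inequality for a single slot, normalized to have equilibrium load one.

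**Lemma 1.** *Let $b\ge1$, $0\le k\le b$, $k<\beta_N$ and $e=b-k$. Let $\mathbf s\in\mathbb R_+^N$ have sum one. For $\mathbf y\in\mathbb R_+^N$ with sum $L$, put $f_n(\mathbf y)=L^b+by_nL^{b-1}$. On every bounded subset of $\mathbb R_+^N$ there is $\mu>0$ such that*

$$\Psi(\mathbf y):=\sum_n\frac{(y_n-s_n)\big(f_n(\mathbf y)-f_n(\mathbf s)\big)}{1+es_n}\ \ge\ \mu\|\mathbf y-\mathbf s\|^2 .$$

*Proof:* See Appendix A.

The weights in Lemma 1 vary from slot to slot. They are, however, inversely proportional to the equilibrium marginal costs measured from $c_{\min}$. Each consumer equalizes these costs over the slots in which no bound is active. This allows the inequalities to be added with a single weight per consumer, which gives the main result.

**Proposition 1.** *If (2) holds, there are $r_1,\dots,r_N>0$ such that*

$$\psi(\mathbf q):=\sum_nr_n\,\mathbf F_n(\mathbf q)^T(\mathbf q_n-\mathbf q_n^*)>0\quad\text{for all }\mathbf q\in\mathcal Q\setminus\{\mathbf q^*\}. \tag{3}$$

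*Moreover, the point mass at $\mathbf q^*$ is the only correlated equilibrium of $\mathcal G$.*

*Proof:* See Appendix B.

**Remark 1.** Condition (2) can often be checked without knowing the NE. It holds in slot $h$ in each of the following cases:

- $b_h<\beta_N$, since $k_h\le b_h$. Thus every game covered by [1] is included.
- $c_h=c_{\min}$. Thus equal offsets, as in the simulations of [1], allow all exponents.
- $(b_h-3)(c_h-c_{\min})\le3a_h\big(\sum_nq_n^{h,\min}\big)^{b_h}$. Thus every fixed tariff is covered once the minimum loads are large enough, however unequal the consumers are. $\square$

## IV. Proximal-Point Algorithm with a Central Unit

Suppose that a central unit broadcasts the load. The first algorithm of [1] is as follows.

**Algorithm 1.** Choose $\theta\ge0$ and $\mathbf q(0)=\mathbf q(1)\in\mathcal Q$. For $t\ge1$, each consumer computes

$$\mathbf q_n(t+1)=\Big[\mathbf q_n(t)-\gamma(t)\Big(\mathbf F_n(\mathbf q(t))+\theta\big(\mathbf q_n(t)-\mathbf q_n(t-1)\big)\Big)\Big]_{\mathcal Q_n}.$$

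We consider constant steps, and steps that satisfy

$$\gamma(t)>0,\qquad\gamma(t)\to0,\qquad\sum_t\gamma(t)=\infty. \tag{4}$$

**Proposition 2.** *Assume (2). Under (4), Algorithm 1 converges to $\mathbf q^*$. If all $L_h^*>0$, there are $\bar\gamma,\nu,C>0$ such that every constant step $\gamma\in(0,\bar\gamma]$ gives*

$$\|\mathbf q(t)-\mathbf q^*\|^2\le C(1-\nu\gamma)^t\,\|\mathbf q(1)-\mathbf q^*\|^2 .$$

*Proof:* See Appendix C.

## V. Synchronous Agreement-Based Algorithm without a Central Unit

Now suppose that the consumers communicate over a connected undirected graph. Let $(w_{n,m})$ be doubly stochastic, with $w_{n,m}>0$ exactly when $m=n$ or $m$ is a neighbor of $n$. Consumer $n$ keeps an estimate $\mathbf v_n$ of the average profile. Since prices are defined only for nonnegative loads, a negative load estimate is read as zero when $\mathbf F_n$ is evaluated.

**Algorithm 2.** Choose $\mathbf q(1)\in\mathcal Q$ and set $\mathbf v_n(1)=\mathbf q_n(1)$. At iteration $t$, let $\hat{\mathbf v}_n(t)=\sum_mw_{n,m}\mathbf v_m(t)$ and $\gamma_n(t)=\gamma(t)$, and compute

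$$\begin{aligned}\mathbf q_n(t+1)&=\big[\mathbf q_n(t)-\gamma_n(t)\,\mathbf F_n\big(\mathbf q_n(t),N\hat{\mathbf v}_n(t)\big)\big]_{\mathcal Q_n},\\ \mathbf v_n(t+1)&=\hat{\mathbf v}_n(t)+\mathbf q_n(t+1)-\mathbf q_n(t).\end{aligned} \tag{5}$$

**Proposition 3.** *Assume (2). Under (4), Algorithm 2 converges to $\mathbf q^*$. If all $L_h^*>0$, there are $\bar\gamma,\nu,C>0$ such that every constant step $\gamma\in(0,\bar\gamma]$ gives $\|\mathbf q(t)-\mathbf q^*\|^2\le C(1-\nu\gamma)^t$.*

*Proof:* See Appendix C.

## VI. Asynchronous Gossip-Based Algorithm without a Central Unit

The third algorithm of [1] uses the same graph and initialization, but no common clock.

**Algorithm 3.** At each iteration, independently of the past, a uniformly chosen consumer $i$ contacts a uniformly chosen neighbor $j$. Both set $\hat{\mathbf v}_n(t)=(\mathbf v_i(t)+\mathbf v_j(t))/2$ and execute (5) with $\gamma_n(t)=1/\epsilon_n(t)$. Here $\epsilon_n(t)$ counts the updates of consumer $n$ up to and including time $t$. All other consumers keep their variables.

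**Proposition 4.** *Assume (2). Algorithm 3 converges to $\mathbf q^*$ almost surely. Suppose also that all $L_h^*>0$, and fix any $\alpha_1,\dots,\alpha_N>0$. There are $\bar\gamma,\nu,C>0$ such that replacing $1/\epsilon_n(t)$ by $\gamma\alpha_n$, with $\gamma\in(0,\bar\gamma]$, gives $\mathbb E\|\mathbf q(t)-\mathbf q^*\|^2\le C(1-\nu\gamma)^t$.*

*Proof:* See Appendix C.

**Remark 2.** The weights $r_n$ appear only in the analysis, and the diminishing steps require no knowledge of the game. The bound $\bar\gamma$ on constant steps does depend on the game and the algorithm's other parameters. $\square$

## VII. Examples and Limits

We first check that Proposition 1 covers games that no choice of weights makes monotone. Take three slots with price $p(L)=L^b$, where $b>\beta_N$, and identical consumers with $E_n=1$ and bounds $[0,1]$. Then all $k_h=0$.

If $(r_n\mathbf F_n)_n$ were monotone for some positive weights, averaging over permutations of the consumers would make $(\mathbf F_n)_n$ monotone. Let $q_1^1=1/2$, and let all other entries in slots 1 and 2 equal $\eta$. Perturb slot 1 by $(-1,\frac2{N-1},\dots,\frac2{N-1})$, the extremal direction in [10], and slot 2 by its negative. As $\eta\downarrow0$, the quadratic form of the Jacobian tends to $p'(1/2)(\beta_N-b)<0$. Hence no such weights exist.

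The next result shows that the offsets must enter the condition.

**Proposition 5.**

*(i) For every $b>3$, there is a game with all $b_h=b$ in which (3) fails for all positive weights. Hence Proposition 1 is false if $\beta_N$ is replaced by any constant above 3.*

*(ii) For every sufficiently large $b$, there is a game with $N=24$, $H=36$ and all $b_h=b$ with the following property. For each $\theta\ge0$, the NE is an unstable fixed point of the recursion in Algorithm 1 for all sufficiently small constant steps.*

*Proof:* See Appendix D.

## VIII. Conclusions

The exponent bound of [1] is needed only for the effective exponents. This weaker condition gives a unique correlated equilibrium and convergence of all three distributed algorithms, with linear rates when every slot is used. Its constant 3 is optimal for weighted variational stability. The condition is not claimed to be necessary in each individual game, and Proposition 5(ii) establishes only local instability. The largest exponent for which the algorithms converge under all offsets remains open.

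## Appendix

### A. Proof of Lemma 1

Clearly $\Psi(\mathbf 0)>0$, so let $L>0$. Put

$$\mathbf x=\mathbf y-\mathbf s,\quad X=L-1,\quad\omega_n=\frac1{1+es_n},\quad m=\frac{L^b-1}{b(L-1)},\quad\rho=\frac{L^{b-1}}m,$$

with $m=1$ at $L=1$. Since $m$ is the mean of $\ell^{b-1}$ between $1$ and $L$, we have $\rho\ge1$ for $L\ge1$ and $\rho\le1$ for $L\le1$. The identity $L^{b-1}-1=m(b-\rho)X$ gives $\rho\le b$ and

$$f_n(\mathbf y)-f_n(\mathbf s)=bm\big[(1+(b-\rho)s_n)X+\rho x_n\big].$$

Since $X=\sum_nx_n$, it follows that $\Psi=bm\,Q_\rho(\mathbf x)$, where

$$Q_\rho(\mathbf x)=X^2+(k-\rho)X\sum_n\omega_ns_nx_n+\rho\sum_n\omega_nx_n^2 .$$

We show that the form $Q_1$ is positive definite and that $\Psi(\mathbf y)>0$ for $\mathbf y\ne\mathbf s$. The first fact gives the quadratic bound near $\mathbf s$, where $m,\rho\to1$. The second gives it elsewhere by compactness. We will use

$$\sum_n\omega_ns_n^2\le\frac1{1+e},\qquad\sum_n\frac1{\omega_n}=N+e .$$

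*Step 1: the case $\rho\ge\min\{1,k\}$.* If $k\le\rho\le b$, then $(\rho-k)^2/(1+e)\le\rho e/(1+e)<4\rho$. By the Cauchy–Schwarz inequality, $Q_\rho$ is positive definite.

Now let $k>1$ and consider $Q_1$. It is positive when $X=0$ and $\mathbf x\ne\mathbf 0$, so scale $\mathbf x$ to have $X=1$. Put $\kappa=(k-1)/2$ and $\eta=(1+\kappa)/(N+e)$. Completing squares gives

$$\begin{aligned}Q_1&=1+2\eta+\sum_n\big[\omega_nx_n^2+2(\kappa\omega_ns_n-\eta)x_n\big]\\&\ge1+\frac{(1+\kappa)^2}{N+e}-\frac{\kappa^2}{1+e}\ \ge\ \frac1{1+e}\Big[1+\frac{(1+\kappa)^2}N-\kappa^2\Big].\end{aligned}$$

The last bracket equals $(1+\kappa)\big(N+1-(N-1)\kappa\big)/N$, which is positive because $k<\beta_N$. Since $Q_\rho$ is affine in $\rho$, it is positive definite for $1\le\rho\le k$ as well.

*Step 2: reduction of the remaining case.* It remains to treat $0<L<1$ with $\rho<k$. Here we need the constraint $\mathbf y\ge\mathbf 0$. Put $Y=1-L$ and $\mathbf u=\mathbf x/Y$, so that $\sum_nu_n=-1$ and $s_n\ge-Yu_n$. Then

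$$\frac{Q_\rho(\mathbf x)}{Y^2}=1-\sum_nG(u_n,s_n),\qquad G(u,s)=\frac{u\big((k-\rho)s-\rho u\big)}{1+es}.$$

Let $\mathcal P=\{n:G(u_n,s_n)>0\}$. If $\mathcal P$ is empty, we are done. Otherwise $u_n,s_n>0$ on $\mathcal P$, and we set

$$U=\sum_{\mathcal P}u_n,\qquad S=\sum_{\mathcal P}s_n,\qquad V=1+U,\qquad g=\rho L+kY .$$

Write $G(u,s)=\frac s{1+es}\big((k-\rho)u-\rho u^2/s\big)$. The first factor increases with $s$, and $\sum_{\mathcal P}u_n^2/s_n\ge U^2/S$. Hence $\sum_{\mathcal P}G(u_n,s_n)\le G(U,S)$.

The set $\mathcal M=\{n:u_n<0\}$ has at most $N-1$ elements, and $\sum_{\mathcal M}|u_n|\ge V$. Since $s_n\ge Y|u_n|$ on $\mathcal M$, we obtain $S\le1-YV$ and

$$-\sum_{\mathcal M}G(u_n,s_n)\ge g\sum_{\mathcal M}\omega_nu_n^2\ge\frac{gV^2}{N-1+e(1-S)} .$$

All other indices have $G\le0$. Therefore $(1+eS)Q_\rho(\mathbf x)/Y^2\ge\Theta$, where

$$\Theta=1+(b-kV)S+\rho U(U+S)+\delta'gV^2,\qquad\delta'=\frac{1+eS}{N-1+e(1-S)} .$$

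It suffices to prove $\Theta>0$. Put $R=1/m=bY/(1-L^b)$. The definitions give

$$1\le R\le b,\qquad R-bY=\rho L=RL^b,\qquad bg=R(k+eL^b). \tag{6}$$

*Step 3: the case $S<1/N$.* Here $\delta'\ge S$ and $(1+\rho U^2)/S\ge2\rho(1+U^2)\ge\rho V^2$. Thus

$$\Theta/S\ge(\rho+g)V^2-kV+b .$$

By (6) and $b\ge k$, we have $b(\rho+g)\ge k(\rho+R)$. The quadratic is therefore positive if $4(\rho+R)>k$. For $b<2$, this follows from $R\ge1$. For $b\ge2$, convexity of $\ell^{b-1}$ gives $m\le(1+L^{b-1})/2$. Then $\rho+R\ge2$, while $k<\beta_N\le7$.

*Step 4: the case $S\ge1/N$.* Here $\delta'\ge\delta:=1/(N-1)$, so replace $\delta'$ by $\delta$. The resulting expression is affine in $S$ and positive at $S=0$. It suffices to show that it is positive at $S=1-YV$, where it equals

$$\begin{aligned}\Theta_k&=1+(b-kV)(1-YV)+\rho LV(V-1)+\delta(\rho L+kY)V^2\\&=1+b-(k+R)V+(1+\delta)gV^2 .\end{aligned} \tag{7}$$

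Fix $b$, $L$ and $V\in[1,1/Y]$, and let $k$ vary, with $e$ and $g$ varying accordingly. Then $\Theta_k$ is affine in $k$, and $\Theta_0>0$. Note that $4(1+\delta)=\beta_N+1$.

If $b<\beta_N$, it suffices to check $k=b$, where $g=R$. Since $(b+1)^2R-(b+R)^2=(R-1)(b^2-R)\ge0$, the discriminant of (7) in $V$ is negative. Hence $\Theta_b>0$.

If $b\ge\beta_N$, it suffices to prove $\Theta_k\ge0$ for $k=\beta_N>3$. When $bY\ge k$, all terms in the first line of (7) are nonnegative. So assume $bY<k$, and put $\xi=L^{b/3}\in(0,1)$. By (6),

$$\frac{(b+1)g}R=k+(1+e)\xi^3+\frac kb(1-\xi^3)\ge k+\xi^2 .$$

The inequality is immediate if $(1+e)\xi\ge1$. Otherwise $k/b\ge1/(1+e)>\xi$, and $\xi^3+\xi(1-\xi^3)\ge\xi^2$. The discriminant of (7) is thus nonpositive once we prove

$$\phi(R):=\frac{(k+R)^2}R\le(k+1)(k+\xi^2). \tag{8}$$

If $R\ge k$, then (6) gives $0\le R-k<R\xi^3=\rho L\le1$. Hence $\phi(R)=4k+(R-k)^2/R\le4k+\xi^3$, which implies (8).

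If $R<k$, Bernoulli's inequality $\xi\ge1-bY/3$ gives $R\ge3/\tau$, where $\tau=1+\xi+\xi^2$. Since $\phi$ decreases on $(0,k]$, the right side of (8) minus the left side is at least

$$\frac{(1-\xi)(2+\xi)}3k^2-(1-\xi^2)k+\xi^2-\frac3\tau .$$

This expression increases with $k$ for $k\ge3$, and at $k=3$ it equals $\xi^2(1-\xi)^2/\tau\ge0$. This proves (8) and the lemma. $\blacksquare$

### B. Proof of Proposition 1

Subtracting $c_{\min}$ from all prices changes each bill by a constant. Since the coordinate sum is fixed on $\mathcal Q_n$, it changes neither $\psi$ nor the iterates of the algorithms. We therefore take $c_{\min}=0$, here and in Appendix C.

Write $F_n^{h*}=F_n^h(\mathbf q^*)$. The optimality conditions of consumer $n$ give a multiplier $\lambda_n$ such that

$$(F_n^{h*}-\lambda_n)(y^h-q_n^{h*})\ge0\quad\text{for all }\mathbf y\in\mathcal Q_n\text{ and all }h. \tag{9}$$

If $\mathcal Q_n$ is a single point, take $\lambda_n=1$. Otherwise some slot has $q_n^{h*}>y^h\ge0$ for some $\mathbf y\in\mathcal Q_n$, so $\lambda_n\ge F_n^{h*}>0$. Set $r_n=1/\lambda_n$.

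If $F_n^{h*}=0$, then $q_n^{h*}=0$, and (9) forces $y^h=0$ throughout $\mathcal Q_n$. In that case put $D_n^h=0$. Otherwise put

$$D_n^h(\mathbf q)=F_n^h(\mathbf q)/F_n^{h*}-1 .$$

For the latter slots, multiply (9) by $F_n^h(\mathbf q)/(\lambda_nF_n^{h*})\ge0$ and sum. Since $\sum_h(y^h-q_n^{h*})=0$, this gives

$$r_n\mathbf F_n(\mathbf q)^T(\mathbf y-\mathbf q_n^*)\ge\mathbf D_n(\mathbf q)^T(\mathbf y-\mathbf q_n^*)\quad\text{for all }\mathbf q\in\mathcal Q,\ \mathbf y\in\mathcal Q_n. \tag{10}$$

Hence $\psi(\mathbf q)\ge\sum_hT_h$, where $T_h=\sum_nD_n^h(\mathbf q)(q_n^h-q_n^{h*})$.

Suppose that $L_h^*>0$. Let $A=a_h(L_h^*)^{b_h}$, $s_n=q_n^{h*}/L_h^*$ and $y_n=q_n^h/L_h^*$. With $b=b_h$ and $e=b_hA/(c_h+A)=b_h-k_h$, we have

$$F_n^h(\mathbf q)=c_h+Af_n(\mathbf y),\qquad F_n^{h*}=(c_h+A)(1+es_n).$$

Thus $T_h=\frac{AL_h^*}{c_h+A}\Psi(\mathbf y)$, and Lemma 1 applies by (2).

Suppose that $L_h^*=0$. If $c_h=0$, the slot is empty throughout $\mathcal Q$. If $c_h>0$, then $T_h\ge a_hL_h^{b_h+1}/c_h$.

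In every case $T_h\ge0$, with strict inequality if $\mathbf q$ and $\mathbf q^*$ differ in slot $h$. This proves (3). If all $L_h^*>0$, we also obtain $\mu>0$ such that

$$\sum_n\mathbf D_n(\mathbf q)^T(\mathbf q_n-\mathbf q_n^*)\ge\mu\|\mathbf q-\mathbf q^*\|^2\quad\text{on }\mathcal Q. \tag{11}$$

Finally, consider a correlated equilibrium. The deviation $\mathbf q_n\mapsto\mathbf q_n+\eta(\mathbf q_n^*-\mathbf q_n)$ is unprofitable for $0<\eta\le1$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\mathbb E[\mathbf F_n(\mathbf q)^T(\mathbf q_n-\mathbf q_n^*)]\le0$, by bounded convergence. Hence $\mathbb E\psi\le0$, and (3) forces $\mathbf q=\mathbf q^*$ almost surely. $\blacksquare$

### C. Proofs of Propositions 2–4

Put $\mathbf x(t)=\mathbf q(t)-\mathbf q^*$ and $\boldsymbol\Delta(t)=\mathbf q(t+1)-\mathbf q(t)$. Below, $C$ denotes constants independent of $t$ and of the step size.

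*Step 1: a common form.* All three algorithms can be written as

$$\mathbf q_n(t+1)=\big[\mathbf q_n(t)-\gamma_n(t)\big(\mathbf F_n(\mathbf q(t))+\boldsymbol\varepsilon_n(t)\big)\big]_{\mathcal Q_n},$$

where an idle consumer has $\gamma_n(t)=0$ and $\hat{\mathbf v}_n(t)=\mathbf v_n(t)$. Let $\chi_n(t)$ indicate that consumer $n$ updates, and let $\pi_n=\mathbb E_t\chi_n(t)>0$. In Algorithms 1 and 2, $\chi_n=\pi_n=1$.

We claim that there are $\sigma\in(0,1)$ and a uniformly bounded $z(t)\ge0$, determined before iteration $t$, such that

$$\|\boldsymbol\varepsilon(t)\|\le Cz(t),\qquad\mathbb E_tz(t+1)^2\le\sigma z(t)^2+\frac{\mathbb E_t\|\boldsymbol\Delta(t)\|^2}{1-\sigma}. \tag{12}$$

For Algorithm 1, take $z(t)=\|\boldsymbol\Delta(t-1)\|$.

For Algorithms 2 and 3, (5) preserves $\sum_n\mathbf v_n=\mathbf q_\Sigma$. Take $z^2=\sum_n\|\mathbf v_n-\mathbf q_\Sigma/N\|^2$, and define $\hat z$ in the same way from $\hat{\mathbf v}$. Averaging gives $\hat z\le z$, and connectivity gives $\mathbb E_t\hat z^2\le\sigma^2z^2$ for some $\sigma\in(0,1)$. Since $z(t+1)\le\hat z(t)+\|\boldsymbol\Delta(t)\|$, the second part of (12) follows. For Algorithm 2 this also bounds $z$, because $\mathcal Q$ is bounded.

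To bound $z$ in Algorithm 3, fix $h$, and let $\bar E=\max_nE_n$ and $y(\mathcal A)=\sum_{n\in\mathcal A}(v_n^h-q_n^h)$. Initially,

$$y(\mathcal A)\le\bar E\,|\mathcal A|\,(N-|\mathcal A|)\quad\text{for every set }\mathcal A\text{ of consumers}.$$

An exchange changes $y(\mathcal A)$ only if it joins some $i\in\mathcal A$ to some $j\notin\mathcal A$. The new value is then

$$\tfrac12\big[y(\mathcal A\setminus\{i\})+y(\mathcal A\cup\{j\})+q_j^h-q_i^h\big]\le\bar E\big(|\mathcal A|(N-|\mathcal A|)-1\big)+\bar E/2 .$$

The bound therefore persists. Since the sum over all consumers is zero, the estimates are bounded above and below.

For the first part of (12), note that $p_h$ is Lipschitz on bounded intervals, and so is $p_h'$ unless $1<b_h<2$. In that case use

$$q\,|\ell^{b_h-1}-L^{b_h-1}|\le L^{b_h-1}|\ell-L|\qquad(0\le q\le L,\ \ell\ge0).$$

This proves the claim.

*Step 2: diminishing steps.* By Step 1, $\|\boldsymbol\Delta(t)\|\le C\max_n\gamma_n(t)$. For Algorithms 1 and 2, (4) and (12) then give $z(t)\to0$.

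For Algorithm 3, the strong law gives $\epsilon_n(t)/t\to\pi_n$ almost surely. Thus $\mathbb E_t\|\boldsymbol\Delta(t)\|^2\le C\max_n(1+\epsilon_n(t-1))^{-2}$ is almost surely summable. The Robbins–Siegmund theorem [15] states that nonnegative adapted sequences with $\mathbb E_tZ_{t+1}\le Z_t-A_t+B_t$ satisfy $\sum_tA_t<\infty$ almost surely on the event $\sum_tB_t<\infty$. Applied to (12), it gives $z(t)\to0$ almost surely. Setting $\gamma(t)=1/t$, we also have $\gamma_n(t)=\gamma(t)\big(\chi_n(t)/\pi_n+o(1)\big)$.

Let $\Phi_t=\sum_nr_n\|\mathbf x_n(t)\|^2$. For all three algorithms, nonexpansiveness of the projection yields

$$\Phi_{t+1}\le\Phi_t-2\gamma(t)\big[\psi(\mathbf q(t))-o(1)\big]+M_t,$$

where

$$M_t=2\gamma(t)\sum_n\Big(1-\frac{\chi_n(t)}{\pi_n}\Big)r_n\mathbf F_n(\mathbf q(t))^T\mathbf x_n(t).$$

For Algorithms 1 and 2, $M_t=0$. For Algorithm 3, the $M_t$ are martingale differences bounded by $C/t$, so $\sum_tM_t$ converges almost surely.

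Fix a sample path with these properties and put $\tilde\Phi_t=\Phi_t+\sum_{j\ge t}M_j$. Then $\tilde\Phi_t-\Phi_t\to0$ and

$$\tilde\Phi_{t+1}\le\tilde\Phi_t-2\gamma(t)\big[\psi(\mathbf q(t))-o(1)\big].$$

Fix $\eta>0$. By (3) and compactness, there is $\psi_0>0$ such that $\psi(\mathbf q(t))\ge\psi_0$ whenever $\Phi_t\ge\eta/2$. For large $t$, the sequence $\tilde\Phi_t$ therefore falls by at least $\psi_0\gamma(t)$ when $\tilde\Phi_t\ge\eta$, and rises by at most $\eta$ otherwise. Since $\sum_t\gamma(t)=\infty$, we get $\limsup_t\tilde\Phi_t\le2\eta$. As $\eta$ is arbitrary, $\Phi_t\to0$.

*Step 3: constant steps.* Now $\gamma_n(t)=\gamma\alpha_n\chi_n(t)$, with $\alpha_n=1$ in Algorithms 1 and 2. We omit $t$ and mark the next iterate by $+$. The projection inequality, followed by (10) with $\mathbf y=\mathbf q_n^+$, gives

$$\begin{aligned}\|\mathbf x_n^+\|^2&\le\|\mathbf x_n\|^2-\|\boldsymbol\Delta_n\|^2-2\gamma_n(\mathbf F_n+\boldsymbol\varepsilon_n)^T\mathbf x_n^+\\&\le\|\mathbf x_n\|^2-\|\boldsymbol\Delta_n\|^2-2\gamma_n(\lambda_n\mathbf D_n+\boldsymbol\varepsilon_n)^T(\mathbf x_n+\boldsymbol\Delta_n).\end{aligned}$$

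The partial derivatives of $F_n^h$ are bounded by $(b_h+1)p_h'(L_h)$, and $\mathbf D_n(\mathbf q^*)=\mathbf 0$. Hence $\|\mathbf D_n\|\le C\|\mathbf x\|$.

Let $\Lambda=\sum_n\|\mathbf x_n\|^2/(\lambda_n\alpha_n\pi_n)$ and $2\kappa=\min_n(\lambda_n\alpha_n\pi_n)^{-1}$. By (11), (12) and Young's inequality, for small $\gamma$,

$$\begin{aligned}\mathbb E_t\Lambda^+&\le\Lambda-2\gamma\mu\|\mathbf x\|^2-2\kappa\,\mathbb E_t\|\boldsymbol\Delta\|^2+C\gamma\big[z\|\mathbf x\|+(\|\mathbf x\|+z)\,\mathbb E_t\|\boldsymbol\Delta\|\big]\\&\le\Lambda-\gamma\mu\|\mathbf x\|^2-\kappa\,\mathbb E_t\|\boldsymbol\Delta\|^2+C\gamma z^2 .\end{aligned}$$

Put $W=\Lambda+\kappa(1-\sigma)z^2$. By (12), there is $\nu>0$ such that, for all small $\gamma$,

$$\mathbb E_tW^+\le W-\gamma\mu\|\mathbf x\|^2-\big[\kappa(1-\sigma)^2-C\gamma\big]z^2\le(1-\nu\gamma)W .$$

Iterating gives the three rates. For Proposition 2, note that $z(1)=0$. $\blacksquare$

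### D. Proof of Proposition 5

Both parts use one construction. Give each consumer a level $\lambda_n$. Give each slot a set of users, a slope $d_h>0$, and a number $\bar p_h$ below the levels of its users. Put $q_n^{h*}=(\lambda_n-\bar p_h)/d_h$ for users and $q_n^{h*}=0$ otherwise. Take the bounds $[0,2q_n^{h*}]$ and $E_n=\sum_hq_n^{h*}$.

Choose $a_h$ and $c_h$ so that $p_h'(L_h^*)=d_h$ and $p_h(L_h^*)=\bar p_h+C$, where the common constant $C$ makes all $c_h\ge0$. Consumer $n$ then has marginal cost $\lambda_n+C$ in every slot that it uses. Hence $\mathbf q^*$ is an NE in the relative interior of $\mathcal Q$. On the users' coordinates, the Jacobian at $\mathbf q^*$ is

$$(J\mathbf x)_n^h=d_h\big(x_n^h+\tau_n^hX_h\big),\qquad\tau_n^h=1+(b-1)\frac{q_n^{h*}}{L_h^*},\qquad X_h=\sum_nx_n^h .$$

Suppose that a slot has $M$ users of one level and one user of a higher level. By varying $\bar p_h$, the common load share of the $M$ lower users can be given any value in $(0,1/(M+1))$.

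*Part (i).* We use a chain of such slots. Similar chains appear in the hardness reduction of [9].

Fix an integer $M>\max\{3,4/(b-3)\}$. Take groups $\mathcal A_0,\dots,\mathcal A_K$ of $M$ consumers each, where $\mathcal A_j$ has level $j$. Create the following slots:

- For each $j\ge1$ and $i\in\mathcal A_j$, a slot shared by $i$ and $\mathcal A_{j-1}$.
- For each $i\in\mathcal A_K$, a slot shared by $i$ and $\mathcal A_0$.
- For each consumer, a private slot with a small slope $\eta\in(0,1)$.

Each shared slot has slope 1, and its lower users each have share $\eta$. The coefficients of its lower and higher users are $\tau^-=1+(b-1)\eta$ and $\tau^+=b-(b-1)M\eta$.

Suppose that (3) holds. Since $\mathbf F_n(\mathbf q^*)^T\mathbf x_n=0$ for feasible directions, we get $\sum_nr_n\mathbf x_n^T(J\mathbf x)_n\ge0$. Perturb one shared slot by $(x_n)$ with $\sum_nx_n=1$, and compensate in the private slots. This gives

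$$\sum_nr_n\big[(1+\eta)x_n^2+\tau_n^hx_n\big]\ge0 .$$

Let $\bar r_j$ be the mean weight in $\mathcal A_j$. In a slot of the first kind, take $x_i=-1$ and $x_n=2/M$ for the lower users. Averaging over $i$ gives $\bar r_j\le\vartheta\bar r_{j-1}$, where

$$\vartheta=\frac{2\tau^-+4(1+\eta)/M}{\tau^+-1-\eta}\ \longrightarrow\ \frac{2+4/M}{b-1}<1\quad\text{as }\eta\downarrow0 .$$

Fix $\eta$ so that $0<\vartheta<1$. In a slot of the second kind, take $x_i=2$ and $x_n=-1/M$. This gives $(8+2b)\bar r_K\ge\bar r_0/3$. For large $K$, this contradicts $\bar r_K\le\vartheta^K\bar r_0$. The last assertion of (i) follows from $k_h\le b$.

*Part (ii).* For $j\in\mathbb Z_{12}$, take a consumer $A_j$ of level 0 and a consumer $B_j$ of level 1. Create three slots for each $j$:

| Users | Slope | Share of $A_j$ |
|---|---|---|
| $A_j,\ B_{j+1}$ | $1$ | $1/b$ |
| $A_j,\ B_j$ | $1$ | $1/4$ |
| $A_j,\ B_{j-2}$ | $9$ | $1/b$ |

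Let $P$ be the orthogonal projection onto the space of feasible directions. A number $z$ is an eigenvalue of $-PJ$ on this space if there are numbers $\ell_n$, not all zero, such that

$$zx_n^h+(J\mathbf x)_n^h=\ell_n\ \text{ for every user }n\text{ of every slot }h,\qquad\sum_hx_n^h=0\ \text{ for every }n .$$

For $\operatorname{Re}z>0$ and a slot with users $n,n'$, the first equations have the solution

$$x_n^h=\frac1{z+d_h}\Big[\ell_n-\frac{d_h\tau_n^h}{z+d_h(b+2)}(\ell_n+\ell_{n'})\Big].$$

Take $\zeta=\exp(\mathrm i\pi/6)$, $\ell_{A_j}=u\zeta^j$ and $\ell_{B_j}=v\zeta^j$. The sum constraints reduce to two homogeneous linear equations in $(u,v)$, with coefficients analytic in $z$. As $b\to\infty$, the coefficients converge locally uniformly on $\operatorname{Re}z>0$ to those of

$$\frac u{z+1}+\frac{3u-v}{4(z+1)}+\frac u{z+9}=0,\qquad-\frac{\zeta^{-1}u}{z+1}-\frac{3u-v}{4(z+1)}-\frac{\zeta^2u}{z+9}=0 .$$

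The limiting determinant is

$$\frac{1-\zeta^{-1}}{4(z+1)}\Big[\frac1{z+1}-\frac{\zeta+\zeta^2}{z+9}\Big].$$

It is not identically zero, and it vanishes at $z_0=2\sqrt3-3-2\mathrm i(\sqrt3+1)$, whose real part is positive. By Hurwitz's theorem, for all large $b$ the exact determinant also has a zero $z$ with $\operatorname{Re}z>0$. This $z$ is an eigenvalue of $-PJ$.

Near $\mathbf q^*$, no bound on a user is active, so Algorithm 1 is a smooth recursion in $(\mathbf q(t),\mathbf q(t-1))$. The eigenvalues of its linearization include the roots of

$$\omega^2-(1+\gamma z-\gamma\theta)\,\omega-\gamma\theta=0 .$$

One root is $1+\gamma z+O(\gamma^2)$, which has modulus above one for small $\gamma>0$. The fixed point is therefore unstable. $\blacksquare$

## References

[1] H. Chen, Y. Li, R. H. Y. Louie, and B. Vucetic, "Autonomous demand side management based on energy consumption scheduling and instantaneous load billing: An aggregative game approach," *IEEE Trans. Smart Grid*, vol. 5, 2014. arXiv:1306.3383.

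[2] E. Altman, T. Başar, T. Jiménez, and N. Shimkin, "Competitive routing in networks with polynomial costs," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[3] A. Kannan and U. V. Shanbhag, "Distributed computation of equilibria in monotone Nash games via iterative regularization techniques," *SIAM J. Optim.*, vol. 22, 2012.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, 2016.

[5] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Netw.*, vol. 1, 1993.

[6] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622, 2017.

[7] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757, 2026.

[8] U. Bhaskar and P. R. Lolakapuri, "Equilibrium computation in atomic splittable routing games with convex cost functions," arXiv:1804.10044, 2018.

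[9] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[10] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[11] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[12] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, 1965.

[13] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Math. Program.*, vol. 173, 2019.

[14] T. Ui, "Correlated equilibrium and concave games," *Int. J. Game Theory*, vol. 37, 2008.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.
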